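# Independent Minwise Hashing Needs Ω(K log K) Calls to a Fully Random O(log K)-Bit Hash Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Minwise hashing and consistent weighted sampling (CWS) estimate the Jaccard similarity from $K$ hash values that are unbiased and mutually independent. Densified one permutation hashing and bin-wise CWS give up independence in order to approach time $O(f+K)$ on data with $f$ nonzeros. The fastest known independent methods pay $K\log K$. We prove that this term is necessary when each set is hashed separately and all randomness comes from a shared fully random hash function.

Let $3(\ln K)^3\le f\le K$, and let the dimension exceed the preprocessing budget by a fixed power of $K$. Then any $K$ independent, exactly unbiased Jaccard hashes must read $\Omega(K\log^2 f)$ random bits in expectation on some set of at most $f$ elements, however much computation is allowed. With $O(\log K)$-bit words and $f\ge K^{\Omega(1)}$, this is $\Omega(K\log K)$ time. The bound degrades gradually with error. For small $\varepsilon$, down to order $1/f$, reproducing all but an $\varepsilon$ fraction of the collisions of independent minwise hashing on an explicit polynomial-size dataset takes $\Omega(K\log f\log(1/\varepsilon))$ bits. Both bounds are attained by the known dart-throwing method, and the lower bounds carry over to weighted data.

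## 1 Introduction

The Jaccard (or min-max) similarity of two nonnegative vectors $S,T\in\mathbb R^D$ is

$$J(S,T)=\frac{\sum_{i=1}^D\min(S_i,T_i)}{\sum_{i=1}^D\max(S_i,T_i)}.\tag{1}$$

For 0/1 vectors, which we identify with sets, it equals $|S\cap T|/|S\cup T|$. Search and learning systems use this measure through short hash signatures, and producing the signatures can dominate their cost.

### 1.1 Independent Hashing

Call a random hash function $h$ *unbiased* if

$$\Pr\big(h(S)=h(T)\big)=J(S,T)\quad\text{for all nonzero }S,T.\tag{2}$$

Minwise hashing [2, 3] satisfies (2) on sets, and CWS [15, 19] satisfies it on nonnegative vectors. With $K$ mutually independent copies, the number of collisions is binomial, and the usual analyses of near neighbor search and random features apply directly. The plain implementation takes time $O(fK)$ on a vector with $f$ nonzeros.

Dart throwing is much faster. Its ideas come from [7, 8, 10], and Algorithm 1 gives a version for sets.

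---
**Algorithm 1:** Dart throwing.

**Input:** A non-empty set $S$, and a power of two $k$ with $f\le k<2f$.

1. Split the $K$ positions into blocks of size $k$, padding the last block.
2. In each block, run rounds $r=1,2,\dots$ until every position has been hit.
3. In round $r$, each $x\in S$ throws a Poisson(1) number of darts, using random bits addressed by (block, $r$, $x$). A dart has a uniform position in the block and a uniform priority in $[0,1]$.
4. Output as $h_j(S)$ the owner of the dart at position $j$ with the smallest pair (round, priority).

---

### 1.2 The K log K Bottleneck

When $f$ is about $K$, Algorithm 1 throws about $K\ln K$ darts, because it has to collect all $K$ coupons. Almost all of them land on positions that are already filled.

Li, Li and Zhang [17] identify hashing time as the main obstacle to using CWS and aim for a linear cost. Their re-randomized densification (DenRe) and bin-wise CWS (BCWS) save time by accepting dependent hash values, and BCWS also accepts bias. Much of their analysis measures what these concessions cost. This raises the question of whether any concession is needed. Could a better organization of the random bits skip the wasted darts and deliver $K$ independent unbiased hashes in time $O(f+K)$?

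Entropy does not rule this out. The $K$ winners in a set of size $f$ carry $K\log_2 f$ bits, which is only $O(K)$ words.

### 1.3 The Wasted Darts Cannot Be Skipped

We show that the answer is no in the fully random hash model, provided words have $O(\log K)$ bits and the dimension is polynomially larger than $K$ and than the preprocessing budget. The algorithm may query the hash function adaptively at any addresses and may compute without limit. It need not use bins or darts. The proof has three parts.

1. ***Reduce to a union.*** Fix a reference set $Z$. Every other element beats $Z$ in a sparse random set of positions. Comparing the signatures of $Z$ and $Z\cup X$ reveals the positions at which no element of $X$ beats $Z$.
2. ***Attribute the random bits to elements.*** Once the frequently read bits are made public, the remaining bits read on $Z\cup X$ can be divided among the elements of $X$. What the algorithm knows about a typical element therefore has a short description.
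3. ***A short description cannot avoid a random set.*** To be confident that an element misses the uncovered positions, the algorithm must nearly locate that element's darts. This takes $\Omega(\log f)$ bits per dart, including the wasted ones.

## 2 Minwise Hashing, Densification, and Earlier Lower Bounds

One permutation hashing [18] splits the coordinates into $K$ bins and takes one minimum per bin. Densification [23, 24] fills the empty bins, and re-randomization [17] reduces the resulting variance. Fast similarity sketching [8] achieves Chernoff-type concentration in expected time $O(f+K\log K)$, and SuperMinHash [9] has smaller variance than independent hashing. All of these produce dependent values. BagMinHash [10] and DartMinHash [7] produce independent values, also for weighted data. DartMinHash runs in expected time $O\big(K\log K+f\log(\|S\|_1+1/\|S\|_1)\big)$, given a fully random hash function.

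Existing lower bounds concern the size of min-wise independent families [3], the degree of independence needed within one hash function [6, 22], and the size of the sketch [21]. We know of no earlier lower bound above $f+K$ for computing the signature.

Our model is related to local implementations of huge random objects [12] and to cell-probe sampling [25]. The proof borrows several ideas:

- Lemma 1 is a special case of the completeness argument of Broder and Mitzenmacher [4].
- Making computations nearly independent by revealing their likely oracle queries comes from Impagliazzo and Rudich [13] and Barak and Mahmoody [1].
- Our decoder resembles those used in noisy group testing [5].
- The counting step is in the spirit of lower bounds for lopsided set disjointness [20].

The main new step is Lemma 4 in the supplement, which splits one long transcript into a short description for each element.

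## 3 Binary Data: The Cost of Independence

**The model.** A fully random hash function is an array $\omega$ of independent uniform $w$-bit cells, indexed by any countable set of addresses. A *scheme* first runs a preprocessing phase, which does not see the data and reads at most $P$ bits of $\omega$. Anything computed in this phase is later available for free.

On input $S$, the scheme reads further cells adaptively and outputs $\hat h_1(S),\dots,\hat h_K(S)$, which may be arbitrary labels. It has no other randomness and keeps no state between inputs. Its *cost* on $S$ is $w$ times the number of cell reads. A cost of $b$ bits thus implies at least $b/w$ hash calls, and at least that much time.

**Approximate simulation.** The *collision table* of a scheme on a list of pairs $(S,T)$ has entries $1\{\hat h_j(S)=\hat h_j(T)\}$, one for each pair and each $j$. The *ideal table* is the collision table of minwise hashing with $K$ independent uniform permutations. A scheme *$\varepsilon$-simulates* minwise hashing on the list if the two tables can be coupled so that, with probability at least $1/2$, they differ in at most an $\varepsilon$ fraction of their entries. In particular, total variation distance at most $1/2$ implies $\varepsilon$-simulation for every $\varepsilon$.

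**The hard dataset.** Given $n$, $\varepsilon$ and a prime $q>n$, put

$$\rho=\varepsilon^{1/20},\qquad u=\tfrac12\ln(1/\rho),\qquad z=\lceil n/u\rceil.\tag{3}$$

The universe consists of a set $Z$ of size $z$ and the $nq$ *points* of $\{1,\dots,n\}\times\mathbb F_q$. A *line* is a set $X=\{X_1,\dots,X_n\}$ with $X_i=(i,\alpha i+\beta)$, where $\alpha,\beta\in\mathbb F_q$. The *hard pairs* are the $q^2$ pairs $(Z,Z\cup X)$. For small $\varepsilon$, every set involved has at most $2n$ elements.

### 3.1 Theoretical Results

All proofs are in the supplement. The first lemma shows that all independent unbiased schemes behave alike on the hard pairs.

**Lemma 1.** *Let $h_1,\dots,h_K$ be mutually independent hash functions that satisfy (2) for all non-empty subsets of a finite universe. Then their collision table on the hard pairs has the law of the ideal table.*

The next theorem is the main result.

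**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds. Let $(\ln K)^3\le n\le K$, let $1/n\le\varepsilon\le\varepsilon_0$, and let $q\ge K^{43}(1+P)$ be prime. Suppose that a scheme, with any word size and at most $P$ bits of preprocessing, $\varepsilon$-simulates minwise hashing on the hard pairs and has expected cost at most $K^3$ on $Z$. Then its expected cost on $Z\cup X$, for a uniformly random line $X$, is at least*

$$c\,K\,\ln(1/\varepsilon)\,\ln n.$$

Taking $\varepsilon=1/n$ gives the bound for exact schemes.

**Theorem 2.** *Let $K$ be sufficiently large, $3(\ln K)^3\le f\le K$, and $D\ge K^{45}(1+P)$. Suppose that a scheme with at most $P$ bits of preprocessing computes $K$ mutually independent hash functions that satisfy (2) for all non-empty subsets of $\{1,\dots,D\}$. Then some set of at most $f$ elements has expected cost $\Omega(K\log^2 f)$.*

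*In particular, if $w=O(\log K)$ and $f\ge K^{\beta}$ for a fixed $\beta>0$, the scheme makes $\Omega(K\log K)$ hash calls in expectation on that set.*

Both bounds are tight. The following upper bound is essentially known [7, 10]; we include it to count the bits.

**Theorem 3.** *Let $2\le f\le K$ and $w=O(\log f)$. Algorithm 1 computes $K$ independent uniform minwise hashes without preprocessing. On sets of at most $f$ elements, its expected cost is $O(K\log^2 f)$.*

*For $0<\varepsilon\le1/2$, stopping each block after $\lceil (k/|S|)\ln(4/\varepsilon)\rceil$ rounds gives an $\varepsilon$-simulation on every list of pairs of such sets, at expected cost $O(K\log f\log(1/\varepsilon))$.*

**Running time.** Take $w=\Theta(\log K)$ and $K^\beta\le f\le K$, with $D$ as in Theorem 2. The worst-case expected number of hash calls for independent minwise hashing is then $\Theta(K\log K)$. By the running time bound in [17], DenRe takes time $O(K)$ on a set of $\Theta(K)$ elements whenever a constant fraction of its bins are non-empty, which is the typical case. Its advantage over independent hashing therefore cannot be removed by a better algorithm.

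### 3.2 Sanity Check: The Role of the Assumptions

Theorem 2 needs independence, as DenRe shows. It also needs exact unbiasedness. Independent hashes with a small constant bias can be drawn from Indyk's family [14] using $O(\log D)$ bits each. Such schemes read few random bits, and we prove nothing about their computation time. Theorem 1 tolerates a different kind of error, since it concerns the joint behavior of the hashes on a whole dataset.

For long words the bound on bits remains valid, but the bound on time weakens in proportion. Precomputed tables as large as the universe are outside the model. We have not optimized the constants or the powers of $K$.

## 4 Weighted Data: Consistent Weighted Sampling

Restricting a weighted scheme to 0/1 vectors gives the following consequence of Theorem 2.

**Corollary 1.** *Let $K,f,D,P$ be as in Theorem 2. Consider any scheme for nonnegative vectors whose $K$ hash functions are mutually independent and satisfy (2) on all nonzero 0/1 vectors. It has expected cost $\Omega(K\log^2 f)$ on some vector with at most $f$ nonzeros.*

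This covers every exact implementation of $K$ independent CWS samples in our model. It also covers independent hashes for the probability Jaccard similarity [11], which equals $J$ on sets.

Suppose that hash calls return $O(\log K)$ bits and $K^\beta\le f\le K$. Then the $O(K\log K)$ time of DartMinHash [7], on vectors with $\|S\|_1$ and $1/\|S\|_1$ polynomial in $K$, is optimal up to a constant factor. Under the same conditions, no modification of BCWS can make its samples both unbiased and independent while running in time $O(f+K)$.

## 5 Conclusion

Consider the fully random hash model with $O(\log K)$-bit words and a polynomially large universe. In this model, a Jaccard signature cannot be unbiased, independent and computable in linear time all at once. For sets of size between $K^{\Omega(1)}$ and $K$, the optimal number of hash calls is $\Theta(K\log K)$. It falls to $\Theta(K\log(1/\varepsilon))$ when a small fraction $\varepsilon$ of the collision outcomes, at least of order $1/f$, may be wrong. Whether the bound survives arbitrary precomputed tables larger than the universe is a static data structure question that we leave open.

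---

# Supplemental Materials

## A Proofs of Theorems

### A.1 Proof of Lemma 1

*Proof.* By independence it suffices to treat one hash function $h$. There are finitely many sets, so we may discard null events.

Distinct singletons never collide. For non-empty $S$, the events $h(S)=h(\{x\})$, $x\in S$, are therefore disjoint, and each has probability $1/|S|$. Exactly one of them occurs, and we call its $x$ the *winner* of $S$. Two sets collide exactly when they have the same winner.

For $S\subseteq T$, a collision implies that the winner of $T$ lies in $S$. Both events have probability $|S|/|T|$, so they coincide.

Let $W$ be the set of $x\notin Z$ that win $Z\cup\{x\}$, and let $X$ be any set disjoint from $Z$. If the winner of $Z\cup X$ lies in $Z$, it also wins $Z\cup\{x\}$ for every $x\in X$, so $W\cap X=\emptyset$. If the winner is some $x\in X$, then $x\in W$. Hence $Z$ and $Z\cup X$ collide exactly when $W\cap X=\emptyset$.

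It follows that $\Pr(W\cap X=\emptyset)=z/(z+|X|)$ for every $X$ disjoint from $Z$. By inclusion-exclusion, this determines the law of $W$, and thus the law of the table. Uniform minwise hashing is one such $h$. $\square$

### A.2 Proof of Theorem 1

Suppose that the expected cost on $Z\cup X$ is at most

$$b=Ku\ln n/2000 .$$

We derive a contradiction when $\varepsilon_0$ is small enough, which proves the theorem with $c=1/80000$.

All $O(\cdot)$ constants are absolute. We use $1/K\le1/n\le\varepsilon=\rho^{20}$, $u\le\ln n$ and $b\le K^2$. A small $\varepsilon_0$ makes $n$ and $u$ large, and makes $\rho$ and $u/n$ small. **Unless it is fixed or summed over, $j$ denotes a uniform index in $\{1,\dots,K\}$, independent of everything else.**

**The ideal table.** Realize minwise hashing by independent uniform values $U_{x,j}\in[0,1]$. For each point $x$ and line $X$, put

$$p_j=\min_{y\in Z}U_{y,j},\qquad B_{x,j}=1\{U_{x,j}<p_j\},\qquad R_j(X)=\prod_{i=1}^n(1-B_{X_i,j}).$$

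Given $p=(p_1,\dots,p_K)$, the $B_{x,j}$ are independent Bernoulli$(p_j)$ variables. The ideal table is $R$. Write $\hat R$ for the table of the scheme, and extend the assumed coupling of the two tables to a coupling of $\omega$ and $U$.

**Truncation.** Stop any run that is about to exceed $K^5$ bits, and give it a default output. The run on $Z$ is stopped with probability at most $K^{-2}$. The expected fraction of stopped lines is at most $K^{-3}$, so this fraction exceeds $\varepsilon$ with probability at most $K^{-2}$.

From now on $\hat R$ refers to the truncated scheme. Let $G$ be the event that $\hat R$ and $R$ differ in at most a $2\varepsilon$ fraction of their entries. It depends only on $(\omega,U)$, and $\Pr(G)\ge0.49$.

We move the run on $Z$ into the preprocessing. Evaluating the vector $\hat R(X)$ then reads at most $K^5$ bits, and at most $b$ bits on average.

**The decoder.** On a point $x$, the decoder draws $K^4$ uniform lines through $x$ and $K^4$ unrestricted uniform lines, and evaluates $\hat R$ on all of them. It outputs 1 in position $j$ if the second empirical mean of $\hat R_j$ exceeds the first by at least $\rho/2$, and 0 otherwise. It reads at most $Q=2K^9$ bits.

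**The experiment.** Draw a uniform line $X$ and evaluate $\hat R(X)$. Let $\tau$ be the transcript of this evaluation, that is, the cells read and their values. Then run the decoder on each of $X_1,\dots,X_n$ with independent coins. Let $\hat Y_{ij}$ be the outputs, and put $N_j=\sum_i\hat Y_{ij}$.

The line and the coins are independent of $(\omega,U)$, and the points $X_i$ are pairwise independent. The experiment reads at most $3K^{10}$ bits. We abbreviate $R_j=R_j(X)$ and $\hat R_j=\hat R_j(X)$.

**Lemma 2.** *Let $C_j$ be the event that $\hat Y_{ij}\le B_{X_i,j}$ for all $i$, with equality for all $i$ if $p_j\le u/n$. Then*

$$\mathbb E N_j^2=O(\rho^{-4}),\qquad \Pr(G\setminus C_j)=O(\rho^{18}).$$

*Proof.* Put $\theta=\rho/20$. Let $g_j(x)$ be the mean of $\hat R_j(\cdot)$ over the lines through $x$, and let $g_j$ be its mean over all lines. Fix $\omega$ and $j$. By Chebyshev's inequality, all $2n$ empirical means are within $\theta$ of these values, except with probability $O(n/(K^4\theta^2))=O(K^{-2})$.

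*Second moment.* The mean-zero functions of $X_i$ form orthogonal subspaces for different $i$. The projection of $\hat R_j$ on the $i$-th subspace is $g_j(X_i)-g_j$. Hence $\sum_i\mathbb E(g_j(X_i)-g_j)^2\le1$.

Let $I$ count the indices $i$ with $g_j-g_j(X_i)\ge0.4\rho$. Then $\mathbb EI\le7\rho^{-2}$, and pairwise independence gives $\mathbb EI^2\le\mathbb EI+(\mathbb EI)^2$. When the empirical means are accurate, $N_j\le I$. The remaining event contributes $n^2\cdot O(K^{-2})=O(1)$ to $\mathbb EN_j^2$.

*Correctness.* Define $r_j(x)$ and $r_j$ as the corresponding means of $R_j(\cdot)$. Define $\Delta_j(x)$ and $\Delta_j$ as the corresponding means of $|\hat R_j(\cdot)-R_j(\cdot)|$.

The $q$ lines through $x$ are otherwise disjoint. Given $p$, the mean $r_j(x)$ is therefore $1-B_{x,j}$ times an average of $q$ independent indicators with mean $(1-p_j)^{n-1}$. Lines of equal slope are disjoint, so $r_j$ has conditional mean $(1-p_j)^n$ and conditional variance at most $1/q$. Thus, except with probability $O(n/(q\theta^2))=O(1/K)$,

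$$|r_j-(1-p_j)^n|\le\theta,\qquad r_j(X_i)\ge(1-p_j)^n-\theta\ \text{ for all $i$ with }B_{X_i,j}=0 .$$

Suppose in addition that the empirical means are accurate, that $\Delta_j\le\theta$, and that $\Delta_j(X_i)\le\theta$ for all $i$.

- If $B_{X_i,j}=0$, the difference tested by the decoder is at most $6\theta<\rho/2$.
- If $B_{X_i,j}=1$ and $p_j\le u/n$, then $r_j(X_i)=0$ and $(1-p_j)^n\ge e^{-2u}=\rho$. The difference is at least $\rho-5\theta>\rho/2$.

So $C_j$ holds under these conditions.

It remains to bound the probability that a condition on $\Delta$ fails. Markov's inequality gives $\Pr(G,\Delta_j>\theta)\le2\varepsilon/\theta$. Now fix $\omega,U,j$. Let $I'$ count the indices $i$ with $\Delta_j(X_i)>\theta$, and put $\mu=\mathbb EI'$. By Cauchy-Schwarz and pairwise independence,

$$\theta\mu\le\mathbb E\big[I'\,|\hat R_j-R_j|\big]\le\sqrt{(\mu+\mu^2)\Delta_j}.$$

Therefore $\Pr(I'\ge1)\le\min(1,\mu)\le2\mu/(1+\mu)\le2\Delta_j/\theta^2$. On $G$, the average of this bound over $j$ is at most $4\varepsilon/\theta^2=O(\rho^{18})$. $\square$

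**The public view.** Repeat the experiment $m=K^{28}$ further times, on the same $\omega$, with independent lines and coins. Let $V$ consist of the preprocessing transcript together with the lines, coins and transcripts of these repetitions. The next lemma says that $V$ reveals almost nothing about the rows of $B$ on a fresh line.

**Lemma 3.** *On an extension of the probability space there is an $n\times K$ matrix $Y$ with the following properties. Given $(p,V,X)$, its entries $Y_{ij}$ are independent Bernoulli$(p_j)$ variables. Except with probability $K^{-2}$, we have $Y_{ij}=B_{X_i,j}$ for all $i,j$.*

*Proof.* The lines and coins in $V$ are independent of $(\omega,U)$. Given them, $V$ is determined by an answer string from a prefix-free set, of length at most $P+4K^{38}$. So the conditional mutual information between $B$ and $V$ given $p$ is at most $P+4K^{38}$.

The submatrices of $B$ on the $q$ lines of one slope are independent given $p$. Their conditional mutual informations with $V$ therefore sum to at most the same quantity. For a uniform line, the average is at most $(P+4K^{38})/q\le4K^{-5}$.

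By Pinsker's inequality, the law of $(B_{X_i,j})$ given $(p,V,X)$ is at expected total variation distance at most $K^{-2}$ from the product law. Take $Y$ from a conditional maximal coupling. $\square$

Let $\mathcal F$ be generated by $(V,X,\tau)$, and note that it determines $\hat R(X)$. For each fixed $j$, define

$$a_{ij}=\Pr(\hat Y_{ij}=1\mid\mathcal F),\qquad A_j=\sum_i a_{ij}.$$

By Jensen's inequality and Lemma 2,

$$\mathbb EA_j^2=O(\rho^{-4}),\qquad \mathbb EA_j=O(\rho^{-2}).\tag{4}$$

The key lemma shows that the decoder runs are nearly independent given $\mathcal F$, and that the rows of $(a_{ij})$ have short descriptions.

**Lemma 4.**

*(a) There is an $\mathcal F$-measurable $\delta\ge0$ with $\mathbb E\delta\le2K^{-17}$ such that, for each fixed $j$,*

$$\Pr(N_j\ge1\mid\mathcal F)\ge\tfrac12\min(A_j,1)-\delta .$$

*(b) For each $i$ there is a countable family of vectors $v^{i,\sigma}\in[0,1]^K$, with lengths $\ell(\sigma)$ satisfying $\sum_\sigma e^{-\ell(\sigma)}\le1$. The families are determined by $(V,X)$. There are random indices $\sigma_1,\dots,\sigma_n$ such that*

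$$\mathbb E\sum_i\ell(\sigma_i)=O(n+b\ln K),\qquad \Pr\Big(\max_{i,j}\big|v_j^{i,\sigma_i}-a_{ij}\big|>K^{-2}\Big)\le2K^{-3}.$$

*Proof.* Say that an *overlap* occurs if two of the $n$ decoder runs read a common cell that is not recorded in $V$.

Fix $\omega$, and let $\pi_i(d)$ be the probability that run $i$ reads cell $d$. Any two runs are independent of each other and of the repetitions. Cell $d$ is missing from $V$ with probability at most $(1-\pi_i(d))^m$. Since $t(1-t)^m\le1/m$ on $[0,1]$,

$$\Pr(\text{overlap}\mid\omega)\le\sum_{i\ne i'}\sum_d\pi_i(d)(1-\pi_i(d))^m\,\pi_{i'}(d)\le\frac{n^2Q}{m}\le2K^{-17}.$$

Put $\delta=\Pr(\text{overlap}\mid\mathcal F)$.

Given $\mathcal F$, the cells recorded in $V$ or $\tau$ are fixed, and all other cells are independent and uniform. Compare the actual decoder runs, which share these other cells, with *independent* runs, each of which has its own fresh copy of them. Each single run has the same law in the two settings. Every joint outcome without an overlap also has the same probability in the two settings. Hence an overlap has probability $\delta$ in both, and the joint laws are within $\delta$ in total variation.

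(a) For independent runs, $\Pr(N_j\ge1)=1-\prod_i(1-a_{ij})\ge1-e^{-A_j}\ge\frac12\min(A_j,1)$.

(b) Let $M$ be an assignment of values to finitely many cells outside $V$. Let $F_i(M)$ denote the decoder run on $X_i$ in which the cells of $V$ and $M$ are fixed and all others are fresh.

If $M\subseteq M'$, then $F_i(M)$ and $F_i(M')$ can be coupled to agree until a cell of $M'\setminus M$ is first read. Their total variation distance is at most the probability of such a read, and this probability is the same in both runs.

Put $\gamma=K^{-7}$. Call a finite sequence $\sigma$ of distinct cells outside $V$, with values, *admissible* for $i$ if each of its cells is read with probability at least $\gamma$ by $F_i(M)$, where $M$ is the preceding part of the sequence. A run reads at most $Q$ cells, so there are at most $Q/\gamma$ choices for each next cell. Thus there are at most $(2^wQ/\gamma)^s$ admissible sequences of length $s$. The lengths

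$$\ell(\sigma)=\ln2+|\sigma|\ln\big(2^{w+1}Q/\gamma\big)$$

therefore satisfy $\sum_\sigma e^{-\ell(\sigma)}\le1$. Let $v^{i,\sigma}$ be the expected output of $F_i(\sigma)$. This family does not depend on $\tau$.

We now choose the indices. Let $\tau'$ be the part of $\tau$ outside $V$, so that the expected output of $F_i(\tau')$ is $(a_{ij})_j$. Let $M_i\subseteq\tau'$ consist of the cells that $F_i(\tau')$ reads with probability at least $\gamma$.

If two of the sets $M_i$ share a cell, the independent runs overlap with probability at least $\gamma^2$. So the $M_i$ are disjoint when $\delta<\gamma^2$. The opposite event has probability at most $2K^{-3}$, and on it we let every $\sigma_i$ be empty.

When $\delta<\gamma^2$, start with an empty $\sigma_i$. As long as $F_i(\sigma_i)$ reads some cell of $M_i\setminus\sigma_i$ with probability at least $\gamma$, append that cell with its value. The resulting sequence is admissible.

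The run $F_i(\sigma_i)$ is within $\gamma|M_i\setminus\sigma_i|$ of $F_i(M_i)$ in total variation, by the stopping rule. The run $F_i(M_i)$ is within $\gamma|\tau'\setminus M_i|$ of $F_i(\tau')$, by the definition of $M_i$. The total is at most $\gamma|\tau'|\le K^{-2}$.

Finally, disjointness gives $\sum_i|\sigma_i|\le|\tau'|$. Since $\ln(2^{w+1}Q/\gamma)=O(w\ln K)$ and $\mathbb E[w|\tau'|]\le b$, the bound on the lengths follows. $\square$

We also need a standard form of the union bound.

**Lemma 5.** *Let $\Phi_\sigma$ be countably many random variables with $\mathbb Ee^{\Phi_\sigma}\le1$, and suppose that $\sum_\sigma e^{-\ell(\sigma)}\le1$. Then every random index $\hat\sigma$ satisfies $\mathbb E\max(\Phi_{\hat\sigma},0)\le\mathbb E\ell(\hat\sigma)+1$.*

*Proof.* We have $\max(\Phi_{\hat\sigma},0)\le\ell(\hat\sigma)+\sum_\sigma e^{\Phi_\sigma-\ell(\sigma)}$. Take expectations. $\square$

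**Proof of Theorem 1.** Call $j$ *good* if $u/(2n)<p_j\le u/n$. Put

$$\lambda=n^{-1/2},\qquad L_j=\sum_i\min(a_{ij},\lambda)\le A_j .$$

*Step 1: The transcript cannot locate most ones.* Let $H$ be the set of pairs $(i,j)$ with $j$ good and $a_{ij}>\lambda$. Given $(p,V,X)$, it is a function $H(\tau)$ of the transcript. The possible answer strings are prefix-free, so Kraft's inequality allows us to take $\ell(\tau)$ to be the number of bits read.

Put $t=\frac14\ln n$. For each possible transcript, define

$$\Phi_\tau=t\sum_{(i,j)\in H(\tau)}Y_{ij}-|H(\tau)|\,e^t\,\frac un .$$

By Lemma 3, $\mathbb E[e^{\Phi_\tau}\mid p,V,X]\le1$ for each fixed transcript. Also $\mathbb E|H|\le K\,\mathbb EA_j/\lambda=O(Kn^{0.6})$, by (4) and $\rho^{-2}\le n^{0.1}$. Lemma 5, applied conditionally on $(p,V,X)$, gives

$$\mathbb E\sum_{(i,j)\in H}Y_{ij}\le\frac{b+1+O(Ku\,n^{-0.15})}{t}\le\frac{Ku}{400}.$$

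So the probability that column $j$ of $Y$ has at least $u/4$ ones inside $H$ is at most $0.01$.

The probability that $j$ is good equals $(1-\frac u{2n})^z-(1-\frac un)^z$. This tends to $e^{-1/2}-e^{-1}>0.23$ as $u/n\to0$. By Chebyshev's inequality, a good column of $Y$ has fewer than $u/4$ ones with probability at most $8/u$.

The columns of $(p,Y)$ are independent. Hence, except with probability $O(1/K)$, at least a fifth of the columns are good and have at least $u/4$ ones. It follows that

$$\Pr\Big(G,\ j\text{ good},\ \sum_iY_{ij}\ge u/4\Big)\ge0.2\,\big(0.49-O(1/K)\big)\ge0.09 .$$

The failure events of Lemmas 2 and 3 remove at most $0.01$ from this probability, and the columns with $u/4$ ones inside $H$ remove at most $0.01$. So with probability at least $0.07$, the event $G$ holds, $j$ is good, and some $i$ has both $\hat Y_{ij}=1$ and $a_{ij}\le\lambda$.

Given $\mathcal F$ and $j$, such an $i$ exists with probability at most $L_j$. The cases with $L_j<0.02$ therefore account for at most $0.02$. Thus $\Pr(G,\ j\text{ good},\ L_j\ge0.02)\ge0.05$, and

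$$\mathbb E\big[1_G\,1\{j\text{ good}\}\,L_j\big]\ge0.001 .\tag{5}$$

*Step 2: The unlocated mass cannot avoid the zero columns.* Let $E_j$ indicate that column $j$ of $Y$ is zero. Given $(p,V,X)$, these indicators are independent, and they have mean at least $\rho$ on good columns. For each $i$ and $\sigma$, define

$$y_j=\frac{\min(v^{i,\sigma}_j,\lambda)}{\lambda}\,1\{j\text{ good}\}\in[0,1],\qquad \Phi_{i,\sigma}=\sum_jy_j\Big(\frac\rho2-E_j\Big).$$

Conditionally on $(p,V,X)$, the $y_j$ are fixed, and $\mathbb Ee^{-y_jE_j}\le1-\rho(1-e^{-y_j})\le e^{-\rho y_j/2}$. So $e^{\Phi_{i,\sigma}}$ has conditional mean at most 1. Lemmas 5 and 4(b) give

$$\sum_i\mathbb E\big[1_G\,\Phi_{i,\sigma_i}\big]\le O(n+b\ln K).$$

Multiply by $\lambda/K$. Replace $v_j^{i,\sigma_i}$ by $a_{ij}$, and replace $E_j$ by $R_j$. By Lemmas 4(b) and 3, these replacements change the result by $O(1/K)$. We obtain

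$$\mathbb E\Big[1_G\,1\{j\text{ good}\}\,L_j\Big(\frac\rho2-R_j\Big)\Big]\le O\Big(\frac{\lambda(n+b\ln K)+1}K\Big)=O\big(n^{-1/6}\ln^2n\big)=O(\rho^2).$$

Here we used $\ln K\le n^{1/3}$ and $\rho^2\ge n^{-1/10}$. Together with (5) and $L_j\le A_j$, this gives

$$\mathbb E\big[1_G\,R_j\,A_j\big]\ge\frac{\rho}{2000}-O(\rho^2).\tag{6}$$

*Step 3: A correct scheme leaves almost no mass on the zero columns.* Put

$$s(\omega)=\Pr\big(\hat R_j=1,\ N_j\ge1\mid\omega\big),\qquad \bar s=\mathbb E[s(\omega)\mid V].$$

If $R_j=1$ and $C_j$ holds, then $N_j=0$. Lemma 2 therefore gives $\mathbb E[1_G\,s]\le2\varepsilon+O(\rho^{18})=O(\rho^{18})$.

The $m$ repetitions provide a $V$-measurable estimate of $s$ with mean squared error at most $1/m$. The conditional expectation $\bar s$ is at least as accurate, so $\mathbb E|\bar s-s|\le m^{-1/2}$. By Markov's inequality,

$$\Pr(G,\ \bar s>\rho^9)=O(\rho^9).$$

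The experiment is independent of $V$ given $\omega$, so $\bar s=\Pr(\hat R_j=1,\ N_j\ge1\mid V)$. Since $\mathcal F$ determines $\hat R(X)$, Lemma 4(a) gives

$$\mathbb E\big[\hat R_j\min(A_j,1)\mid V\big]\le2\bar s+2\,\mathbb E[\delta\mid V].$$

Splitting according to whether $\bar s>\rho^9$, we get $\mathbb E[1_G\hat R_j\min(A_j,1)]=O(\rho^9)$. Replacing $\hat R_j$ by $R_j$ adds at most $2\varepsilon$. In particular, $\Pr(G,\ R_j=1,\ A_j\ge1)=O(\rho^9)$.

Finally, $A_j\le\min(A_j,1)+A_j1\{A_j\ge1\}$. By Cauchy-Schwarz and (4),

$$\mathbb E\big[1_G\,R_j\,A_j\big]\le O(\rho^9)+O(\rho^{-2})\cdot O(\rho^{9/2})=O(\rho^{5/2}).\tag{7}$$

For sufficiently small $\rho$, (6) and (7) contradict each other. $\square$

### A.3 Proof of Theorem 2

*Proof.* Take $n=\lfloor f/2\rfloor$ and $\varepsilon=1/n$. For large $K$, we have $n\ge(\ln K)^3$ and $\varepsilon\le\varepsilon_0$. By Bertrand's postulate there is a prime $q$ between $K^{43}(1+P)$ and twice that number. The hard dataset then uses at most $n(q+1)\le D$ elements, and its sets have size at most $f$.

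By Lemma 1, the scheme $\varepsilon$-simulates minwise hashing on the hard pairs. If its expected cost on $Z$ exceeds $K^3$, then $Z$ is the required set. Otherwise, Theorem 1 gives a set $Z\cup X$ with expected cost at least $cK\ln^2n=\Omega(K\log^2f)$. Dividing by $w$ gives the number of hash calls. $\square$

### A.4 Proof of Theorem 3

*Proof.* By Poisson splitting, the darts belonging to different pairs $(x,j)$ are independent and identically distributed. The first darts therefore induce $K$ independent uniform orders of the universe, and the algorithm returns the minimum of $S$ in each.

A Poisson(1) variable can be generated from $O(1)$ fair bits in expectation [16]. A position takes $\log_2k$ bits. Priorities are revealed lazily, and comparing a fresh priority with a stored one takes $O(1)$ bits in expectation. Given the past, a round therefore has expected cost $O(|S|\log f)$.

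A position is still empty after $r$ rounds with probability $e^{-r|S|/k}$, independently across positions. The expected number of rounds in a block is thus at most $1+(k/|S|)(1+\ln k)$. Summing over the $\lceil K/k\rceil$ blocks gives $O(K\log^2f)$.

With early stopping, the same count gives $O(K\log f\log(1/\varepsilon))$. Every filled position is correct, because later darts cannot win it. Empty positions receive a default value, and each position is empty with probability at most $\varepsilon/4$. So each entry of the collision table is wrong with probability at most $\varepsilon/2$. By Markov's inequality, at most an $\varepsilon$ fraction of the entries are wrong with probability at least $1/2$. $\square$
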